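\documentclass[10pt]{article}
\usepackage[margin=2.05cm]{geometry}
\usepackage{amsfonts,amsthm,amssymb,amsmath}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tm}{t_{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Deep traps in multi-channel CSMA networks:\\an asymptotically sharp channel threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider saturated CSMA networks with $C$ channels, single-radio nodes, homogeneous rates and the same conflict graph on every channel. At high activation rates, the mixing time is governed by the number of transmissions that must be given up simultaneously to move between activity states. We determine, to second order in $C$, the largest maximum degree for which this number is bounded independently of the network size. For every $\delta>0$ and all sufficiently large $C$, suppose that the maximum degree is at most $C+(1-\delta)\sqrt C$. Then every state with a maximum number of active nodes can be reached from every initial state without the number of active nodes ever falling more than $5C$ below its initial value. This holds whether or not all nodes can be active together. On each such graph, the mixing time therefore grows no faster than $\nu^{5C}$ as the activation rate $\nu$ tends to infinity. Conversely, for every $C\ge2$, maximum degree $\lceil C-1+\sqrt C\rceil$ allows networks in which some transitions silence a constant fraction of the nodes. At large fixed $\nu$ their mixing time is exponential in the network size.
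\end{abstract}

\section{Introduction}
\label{sec1}
In a Carrier-Sense Multiple-Access (CSMA) network, a node starts transmitting only if it senses no interfering transmission. When the nodes compete aggressively, the network settles into a pattern with many active nodes, and leaving this pattern may require many of them to be silent at once. Such \textit{traps} cause slow mixing, and their depth may grow with the size of the network. A natural remedy is to divide the spectrum into $C$ orthogonal channels~\cite{LCCL12}.

Zocca~\cite{Z18} developed a framework to assess this remedy when the activation rate $\nu$ is large. It is built on the \textit{dominant states}, which maximize the number of active nodes, and on the largest communication height $\Gamma(C)$ between two of them. He proved that the mixing time is at least $\nu^{\Gamma(C)-1-o(1)}$, and showed that an extra channel can increase $\Gamma(C)$. This leads to the question studied here: how many channels guarantee that the depth of the traps does not grow with the network?

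Let $D$ be the maximum degree of the conflict graph. If $C\geq D+1$, an inactive node always finds a free channel, and it is easy to see that all traps are shallow. Most of the related literature on graph recoloring concerns this range. Single-vertex changes connect all proper colorings when $C\ge D+2$~\cite{J95}, and a recent preprint~\cite{G27} proves rapid mixing there. The case $C=D+1$ is treated in~\cite{FJP16}. With fewer colors, the usual operation is the Kempe change, see~\cite{BBFJ19} for $C=D$ and~\cite{DLLPT25} for $C<D$. A Kempe change may involve a constant fraction of the graph, so Kempe equivalence does not by itself bound the depth of traps.

For $C<D$, a node may be unable to take a channel without interrupting some neighbors. These must interrupt others in order to resume, and the cascade can branch. Moreover, the graph need not be $C$-colorable, which is the scenario emphasized in~\cite{Z18}. We show that deep traps are nevertheless absent until $C$ falls to $D-(1+o(1))\sqrt D$. Our results, for the homogeneous model with a common conflict graph, are the following.
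\begin{itemize}
\item If $C$ is large in terms of $\delta>0$ and $D\le C+(1-\delta)\sqrt C$, every dominant state can be reached from every state at a temporary loss of at most $5C$ active nodes. No other assumption on the conflict graph is needed.
\item Under the same assumptions, $\Gamma(C)\le 5C$ and the exponent of the mixing time as $\nu\to\infty$ is at most $5C-1$, whatever the number $N$ of nodes.
\item If $C\ge2$ and $D\ge C-1+\sqrt C$, there are arbitrarily large networks in which $\Gamma(C)$ is linear in $N$. At every sufficiently large fixed $\nu$ their mixing time is exponential in $N$.
\end{itemize}

The scale $D-\sqrt D$ is known from the problem of deciding whether a coloring \textit{exists}. For large constant $D$, Molloy and Reed~\cite{MR14} located exactly the number of colors, about $D-\sqrt D$, at which that problem becomes tractable, matching the hardness result of~\cite{EHK98}. Bamas and Esperet~\cite{BE19} proved a distributed version. These works construct one coloring from scratch. Our theorem is an asymptotic reconfiguration counterpart, in which the initial state is arbitrary and almost all of it must be kept at every moment. To our knowledge, no size-independent bound on the depth was known for general graphs with $C<D$.

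We borrow the dense decomposition, the use of repeated colors, and the idea of swapping colors inside near-cliques from~\cite{R98,MR02,MR14}. The gadget in our lower bound is the ``reducer'' of~\cite{EHK98,MR14}. The new part is the transformation of an arbitrary state, carried out in Sections~\ref{sec5} and~\ref{sec6}.

Section~\ref{sec2} describes the model. Section~\ref{sec3} states the threshold and proves the lower bound. The upper bound is proved by constructing a reference dominant state (Section~\ref{sec4}), clearing one channel (Section~\ref{sec5}), and steering any state to the reference state (Section~\ref{sec6}). Section~\ref{sec7} concludes.

\section{Model description}
\label{sec2}
We use the homogeneous model of~\cite[Section 4]{Z18}.

\subsection{Multi-channel CSMA network}
The interference on each of the $C$ channels is described by a finite conflict graph $G=(V,E)$ with $N$ nodes. We write $\cN(v)$ for the set of neighbors of $v$. An \textit{activity state} is a vector $x\in\{0,1,\dots,C\}^V$ in which no two adjacent nodes have the same non-zero entry. Node $v$ is \textit{inactive} if $x_v=0$, and is otherwise active on channel $x_v$. States are thus partial colorings, and we use the words channel and color interchangeably. Let $\cX_C$ be the set of states and $a(x)$ the number of active nodes in $x$.

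An active node deactivates at rate $1$. An inactive node activates at rate $\nu>1$ on each channel that none of its neighbors uses. This Markov process is reversible with stationary distribution $\pi(x)=Z^{-1}\nu^{a(x)}$. Its mixing time $\tm(\varepsilon,\nu)$ is the first time at which its law is within total variation distance $\varepsilon$ of $\pi$ for every initial state.

\subsection{Communication heights and depth}
A state is \textit{dominant} if it attains $\mathcal A(C):=\max_x a(x)$. A \textit{path} is a sequence of states in which each step activates or deactivates one node. As in~\cite{Z18},
\[
\Gamma(C):=\max_{x,y\text{ dominant}}\ \min_{\omega:x\to y}\ \max_{z\in\omega}\,\bigl(\mathcal A(C)-a(z)\bigr).
\]
An upper bound on the mixing time must also account for traps that contain no dominant state. We therefore define the \textit{depth} $H(C)$ as the least $h$ such that every dominant state can be reached from every state $x$ by a path on which $a(\cdot)\ge a(x)-h$. Clearly $\Gamma(C)\le H(C)$. Since paths can be reversed, it suffices to check the condition for a single dominant target state.

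\section{A channel threshold for the mixing time}
\label{sec3}
Our main result is the following.

\begin{theorem}[Bounded depth]\label{thm:main}
For every $\delta>0$ there is $C_0$ such that, if $C\ge C_0$ and $G$ has maximum degree at most $C+(1-\delta)\sqrt C$, then
\[
\Gamma(C)\le H(C)\le 5C.
\]
Consequently, for every such graph and every $\varepsilon\in(0,1/2)$,
\begin{equation}\label{eq:mix}
\limsup_{\nu\to\infty}\log_\nu \tm(\varepsilon,\nu)\le 5C-1.
\end{equation}
\end{theorem}

The next theorem shows that the term $\sqrt C$, including its coefficient, cannot be improved.

\begin{theorem}[Linear depth]\label{thm:lower}
Let $C\ge2$ and $D\ge C-1+\sqrt C$ be integers. There are $\kappa,\nu_0>0$, depending only on $C$ and $D$, and arbitrarily large $C$-colorable graphs of maximum degree at most $D$ for which
\[
\Gamma(C)\ge\kappa N\qquad\text{and}\qquad \tm(1/4,\nu)\ge\nu^{\kappa N/2}\quad\text{for all }\nu\ge\nu_0.
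\]
\end{theorem}

The threshold has a simple explanation. Let $s=D-C+1$. An active node that cannot change channel needs $C-1$ neighbors to block the other channels, so it has at most $s$ edges to spare. Up to $s+1$ such nodes can be tied to a common channel by a clique on $C-1$ nodes, and together they have about $s^2$ spare edges. To immobilize such a group, about $D$ edges from elsewhere are needed. Obstructions can therefore sustain one another when $s^2>D$. The proof of Theorem~\ref{thm:main} shows that when $s^2$ is smaller than $D$ by a constant factor, no arrangement of obstructions can do so.

\subsection{From depth to mixing time}
We deduce~\eqref{eq:mix} from $H(C)\le5C$ by the standard path argument, cf.~\cite{HS88}. Fix a dominant state $\sigma$, and for each $x$ a self-avoiding path from $x$ to $\sigma$ on which $a(\cdot)\ge a(x)-5C$. The stationary flow across a step $\{y,z\}$ of this path is $\max\{\pi(y),\pi(z)\}\ge\nu^{1-5C}\pi(x)$. By the Cauchy--Schwarz inequality, the Dirichlet form $\mathcal E$ of the process satisfies
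\[
\mathrm{Var}_\pi(g)\le\sum_x\pi(x)\bigl(g(x)-g(\sigma)\bigr)^2\le|\cX_C|^2\,\nu^{5C-1}\,\mathcal E(g,g).
\]
The mixing time is at most the relaxation time multiplied by $\log(1/(\varepsilon\min_x\pi(x)))$, see~\cite{LPW09}. For a fixed graph this factor is $O(\log\nu)$, and~\eqref{eq:mix} follows.

\subsection{Networks with deep traps}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=D-C+1$, so that $s(s+1)>D$. We define graphs $J_j$ with distinguished \textit{terminals}. The \textit{capacity} $k_j$ is the number of further edges that the terminals can receive in total without exceeding degree $D$. The graph $J_0$ is a single terminal. To form $J_{j+1}$, take $s+1$ copies of $J_j$ and a clique on $C-1$ new nodes. Join every clique node to one terminal of each copy, respecting the degree bound. The terminals of $J_{j+1}$ are those of the copies.

The clique nodes have degree $D$, and $k_{j+1}=(s+1)(k_j-C+1)$. Since $k_1>k_0=D$, the capacities increase without bound. By induction, all terminals have the same color in every proper $C$-coloring of $J_j$, and any color is possible.

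Fix $j$ with $k_j\ge3(C-1)$. Take a cubic expander on $n$ vertices in which every set of $n/2+1$ vertices has at least $\beta n$ outgoing edges, where $\beta>0$ is an absolute constant. Replace each vertex by a copy of $J_j$. Replace each edge by a clique on $C-1$ nodes, each joined to one terminal of each of the two corresponding copies. The resulting graph has $N=\Theta(n)$ nodes. For each color $c$ it has a proper coloring in which all terminals have color $c$.

Let $b(x)$ be the number of copies that are fully active in $x$ with terminals of color $1$. An expander edge from such a copy to any other kind of copy forces an inactive node, either in its clique or in the latter copy. Hence $b(x)=n/2+1$ implies $N-a(x)\ge\beta n/3=:\kappa N$. As $b$ changes by at most one per step, $\Gamma(C)\ge\kappa N$.

The set $\{b>n/2\}$ contains a dominant state and has probability at most $1/2$ by symmetry. It can only be left by a deactivation from a state with $b=n/2+1$. Its conductance is thus at most $\Phi=N(C+1)^N\nu^{-\kappa N}$, and the bound $\tm(1/4,\nu)\ge1/(4\Phi)$ of~\cite[Lemma 6.2]{Z18} completes the proof.
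\end{proof}

\section{A reference dominant state}
\label{sec4}
It remains to prove $H(C)\le5C$. In this section we construct a dominant state whose colors are well spread, which will be the target of all our paths.

We may assume $\delta\le1/4$. From now on
\[
s=\lfloor(1-\delta)\sqrt C\rfloor+1,\qquad D=C-1+s,
\]
so that $G$ has maximum degree at most $D$ and $s^2=((1-\delta)^2+o(1))D$. We also set
\[
m=\log^2D,\qquad \eta=m^{-5},\qquad d=\eta^{10}D,\qquad r=d/30,\qquad p=\eta^{11},\qquad \lambda=\eta^{33}D.
\]
Asymptotic notation refers to $D\to\infty$ with $\delta$ fixed, uniformly in $G$. The symbol $\tO$ hides powers of $\log D$.

\subsection{Clumps and their color classes}
We use Reed's dense decomposition, see~\cite[Lemma 15.2]{MR02} or~\cite[Section 2.4]{BE19}. It is stated there for maximum degree exactly $D$. The version below follows by adding a disjoint star.

\begin{lemma}[Dense decomposition]\label{lem:dec}
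If $G$ has maximum degree at most $D$ and $d\le D/100$, there are disjoint sets of nodes, called clumps, such that
\begin{itemize}
\item[(a)] every clump $X$ satisfies $D-8d\le|X|\le D+4d$, and at most $8dD$ edges leave it;
\item[(b)] a node has at least $3D/4$ neighbors in $X$ if and only if it belongs to $X$;
\item[(c)] the neighborhood of a node outside the clumps spans at most $\binom D2-dD$ edges.
\end{itemize}
\end{lemma}

An \textit{external neighbor} of a node of $X$ is a neighbor outside $X$. In each clump $X$ fix a maximal family of disjoint non-adjacent pairs. Let $Y_X$ be the union of these pairs if it has at most $\eta^4D$ nodes, and let $Y_X=\emptyset$ otherwise. A node of $X\setminus Y_X$ with at most $\eta^5D$ external neighbors is a \textit{kernel node}, and $K$ is the set of all kernel nodes. By (a),
\[
|X\setminus K|\le|Y_X|+8\eta^5D.
\]

A node outside the clumps is \textit{attached} to $X$ if it has at least $\eta D$ neighbors in $X$. At most $8\eta^9D$ nodes are attached to a given clump. Let $V_0$ be the set of nodes that are neither in a clump nor attached to one. For $v\in V_0$ put $\rho(v)=D-|\cN(v)\cap V_0|$, and call $v$ \textit{interior} if $\rho(v)<3r$. By (c), if $v$ is interior then $\cN(v)\cap V_0$ contains at least $dD-3rD=0.9\,dD$ non-adjacent pairs.

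\begin{lemma}[Color classes of a clump]\label{lem:classes}
For every clump $X$, the graph $G[X]$ has a partial $C$-coloring with the maximum number of active nodes such that all but $O(d)$ nodes of $X$ form singleton classes, and every class has at most $s+1$ nodes and sends at most $(1-\delta)D$ edges out of $X$.
\end{lemma}
\begin{proof}
Among the maximum partial colorings choose one minimizing the sum of the squared class sizes. If a color is unused, every node is a singleton class. Otherwise at most $2(|X|-C)=O(d)$ nodes are inactive or share a color. Classes of size at most two send out at most $D/2$ edges.

Let $W$ be a class with $|W|\ge3$. By minimality, each $w\in W$ has a neighbor in every class of size at most $|W|-2$. There are at most $(|X|-C)/(|W|-2)$ larger classes, so $w$ has at most $s+(|X|-C)/(|W|-2)$ external neighbors. Thus $W$ sends out at most $s|W|+O(d)$ edges.

It remains to show $|W|\le s+1$, for which we may assume $|W|\ge4$. Let $\{u\}$ be a singleton class. We have seen that $u$ is adjacent to all nodes in classes of size at least three. It also has a neighbor in every other class of size at most two. Otherwise we could move $u$ to that class and give its color to a node of $W$, lowering the sum of squares. Hence $|W|+C-2\le D$.
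\end{proof}

Fix such a coloring in each clump and call its classes the \textit{reference classes}. A \textit{block} is an attached node, or a reference class other than a single kernel node. A block outside $X$ is \textit{major} for $X$ if it sends at least $\eta^2D$ edges to $X$. Each clump contains $O(\eta^4D)$ blocks and has at most $8\eta^8D$ major blocks.

\begin{proposition}[Reference state]\label{prop:ref}
There are a state $\sigma$ and a set $S_0\subseteq V_0$ with the following properties.
\begin{itemize}
\item[(R1)] All nodes outside the clumps are active, and the color classes in each clump are its reference classes. In particular, $\sigma$ is dominant.
\item[(R2)] For every clump $X$ and color $c$, the nodes of color $c$ that lie neither in $X$ nor in a block major for $X$ send $o(D)$ edges to $X$. The color of each block major for $X$ is carried in $X$ by a single kernel node, called a guard of $X$.
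\item[(R3)] Every node has $\tO(1)$ neighbors in $V_0$ of any given color.
\item[(R4)] Every node has at most $2pD$ neighbors in $S_0$. For every interior node $v$, at least $2\lambda$ colors occur more than once on $\cN(v)\cap S_0$.
\end{itemize}
\end{proposition}

\subsection{Construction of the reference state}
\begin{proof}[Proof of Proposition~\ref{prop:ref}]
We perform a sequence of random experiments. In each of them, every bad event has probability $\exp(-\Omega(m))$ and shares variables with $D^{O(1)}$ others, so the Lov\'asz Local Lemma gives an outcome avoiding them all. We repeatedly use the Chernoff bound in the following form: a sum of independent variables in $[0,b]$ with mean $\mu$ exceeds $2\mu+mb$ with probability $\exp(-\Omega(m))$.

\smallskip\noindent\textit{Step 1: the set $S_0$.}
Each node of $V_0$, with probability $p$, picks a uniformly random color. Let $S_0$ consist of the nodes whose pick differs from all picks of their neighbors. These nodes keep their colors. By the Chernoff bound we may require that every node has at most $2pD$ neighbors making a pick and $O(m)$ neighbors picking a given color. We may also require that the nodes picking a given color send $O(m\eta D)$ edges to any clump.

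Let $v$ be interior. Condition on the picks outside $\cN(v)$, and suppose that they include at most $2pD$ neighbors of each node of $\cN(v)$. Count the colors that are picked by exactly two nodes of $\cN(v)$, where these two are non-adjacent and have no neighbor outside $\cN(v)$ with that pick. The conditional mean is at least
\[
0.9\,dD\cdot\frac C2\cdot\frac12\Bigl(\frac pC\Bigr)^2\ge\frac{p^2d}{5}.
\]
Each of the at most $D$ remaining variables changes the count by at most two. Since $\lambda=\eta p^2d$, the bounded differences inequality gives (R4).

\smallskip\noindent\textit{Coloring a batch.}
The next two steps color objects in batches. Suppose that each object in a batch has at least $\Lambda/2$ available colors and conflicts with at most $2\Lambda/m$ objects of the batch, where $\Lambda\ge\lambda$. Each object \textit{marks} each color independently with probability $m/\Lambda$. It then takes an available color that it has marked and that no conflicting object of the batch has marked. It fails with probability at most $(1-m/(10\Lambda))^{\Lambda/2}\le\exp(-m/20)$.

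\smallskip\noindent\textit{Step 2: the rest of $V_0$.}
Put $t_0=1$, $\Lambda_i=t_iD+\lambda$ and $t_{i+1}=\max\{0,t_i-\Lambda_i/(mD)\}$. The sequence reaches zero within $m^2$ steps. Place each node of $V_0\setminus S_0$ in batch $i$ with probability $t_i-t_{i+1}$. We may require that, for every node and every $i$, its numbers of neighbors in batch $i$ and in the earlier batches exceed their means by at most $D^{0.6}$. We may also require that batch $i$ sends at most $16d\Lambda_i/m+m\eta D$ edges to each clump.

Consider a node of batch $i$ with $k$ neighbors in $V_0\setminus S_0$ and $k'$ distinct colors on its neighbors in $S_0$. By (R4), or because the node is not interior, $k+k'\le D-2\lambda$. Also $k'\le2pD$. At its turn it therefore sees at most
\[
k'+(1-t_i)k+D^{0.6}\le(1-t_i)(D-2\lambda)+2pt_iD+D^{0.6}\le C-\Lambda_i/2
\]
colors. It has at most $2\Lambda_i/m$ neighbors in its batch. We can thus color the batches in order, with $\Lambda=\Lambda_i$. In each batch we also require that the nodes marking a given color include $\tO(1)$ neighbors of any node and send $O(m\eta D)$ edges to any clump. This is possible because the respective means are $\tO(1)$ and $O(d)$. Summing over the batches gives (R3), and shows that each color class of $V_0$ sends $O(m^3\eta D)=o(D)$ edges to each clump.

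\smallskip\noindent\textit{Step 3: the blocks.}
Two blocks conflict if an edge joins them, or if there is a clump $X$ such that each of them lies in $X$ or is major for $X$. A block is major for at most $\eta^{-2}$ clumps, so the second rule gives it $O(\eta^2D)$ conflicts. An attached node has at least $\eta D-O(\eta^4D)$ neighbors that lie neither in $V_0$ nor in a block. Together with Lemma~\ref{lem:classes}, this shows that every block has at most $D-\eta D/2$ conflicts and neighbors in $V_0$ in total.

Split the blocks at random into $\lceil2m/\eta\rceil$ batches, so that the batch procedure applies with $\Lambda=\eta D/2$. In each batch we require, for every clump $X$, that the blocks outside $X$ that mark a given color and are not major for $X$ send $O(m\eta^2D)$ edges to $X$. The mean is $O(md/\eta)$, so this is possible. The total over all batches is $O(m^2\eta D)=o(D)$.

\smallskip\noindent\textit{Step 4: the remaining singleton classes.}
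For each clump $X$ form a bipartite graph. On the right are the $n=(1-o(1))D$ colors not used by blocks in $X$. They include the colors of the major blocks, which are distinct. On the left are the remaining reference classes of $X$, completed to $n$ vertices with $O(d)$ dummies. Every left vertex marks every color independently with probability $m/D$. A real left vertex \textit{accepts} a color if none of its external neighbors has or marks that color. A dummy accepts all colors except those of the major blocks.

Expose the marks outside $X$ first. With probability $1-\exp(-\Omega(m))$, each external neighbor marks at most $2m$ colors, and the outside nodes marking a given color send $O(m\eta^5D)$ edges to $X$. Each left vertex then accepts all but $o(D)$ colors. Each color is accepted by all but $o(D)$ left vertices, except for the $o(D)$ colors of major blocks, which are accepted by at least $\delta D/2$.

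It follows that a left set $L$ and a right set $L'$ with $|L|+|L'|=n+1$ span $\Omega(Dk)$ accepted pairs, where $k=\min\{|L|,|L'|\}$. Indeed, count from the left if $|L|\le|L'|$, from the right if $|L'|\le\delta D/4$, and from the non-exceptional colors of $L'$ otherwise. There are at most $2n^{2k}$ such pairs of sets for each $k$. By Hall's theorem and a union bound, the marked accepted pairs contain a perfect matching with probability $1-\exp(-\Omega(m))$. Coloring according to these matchings gives (R1) and (R2).
\end{proof}

\section{Clearing a channel}
\label{sec5}
In this section we show how to withdraw one color from prescribed positions in the clumps. The number of exceptions will be proportional to the number of troublesome nodes of that color in $V_0$.

A \textit{move} is a change of state that affects at most $2D$ nodes and leaves all active nodes active. It can be performed by deactivating and then activating the affected nodes, at a temporary loss of at most $2D$.

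A color is \textit{free} for $v$ if neither $v$ nor any neighbor has it. A neighbor of $v$ is \textit{unique} (for $v$) if it is active and no other neighbor of $v$ has its color. For any set $F$ of colors,
\begin{equation}\label{eq:tight}
\parbox{0.82\textwidth}{if $v$ has no free color outside $F$, then all but at most $2(s+|F|)$ of its neighbors are unique and have a color outside $F$.}
\end{equation}
Indeed, after choosing one neighbor for each of $C-1-|F|$ colors outside $F$, at most $s+|F|$ neighbors remain.

A color is \textit{light} for a clump $X$ if the nodes of that color outside $X$ send at most $\eta^5D$ edges to $X$. All but $8\eta^5D$ colors are light.

We record our progress in a \textit{frame}, which consists of the following data.
\begin{itemize}
\item A set of \textit{frozen} nodes, each of which is inactive or has the same color as in $\sigma$.
\item A type for each clump. A \textit{raw} clump has no frozen node. In a \textit{rigid} clump the color classes are the reference classes, possibly with other colors, and the frozen nodes are the guards. In a \textit{closed} clump all nodes are frozen. Raw and rigid clumps are called \textit{open}.
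\item For each $v\in V_0$, a set $F_v$ of at most $2D^{0.8}$ \textit{barred} colors. For other nodes $F_v=\emptyset$.
\end{itemize}
A move is \textit{legal} if it changes no frozen node, preserves the classes of rigid clumps, and newly gives no node a color barred for it.

A node is \textit{flexible} if it is an unfrozen active kernel node whose color is light and is carried by no other node of its clump. A flexible node can swap colors with all but $2\eta^5D$ of the other flexible nodes of its clump.

Finally, $v\in V_0$ is \textit{loose} if at least $D^{0.9}$ colors occur more than once on the frozen nodes of $\cN(v)\cap S_0$. A loose node always has a free color outside $F_v$. Let $U$ be the set of nodes of $V_0$ that are neither frozen nor loose.

\begin{proposition}[Clearing a channel]\label{prop:clear}
Let $x$ be a state with a frame, let $c$ be a color, and let $n$ be the number of nodes of $U$ with color $c$. Let $f\ge s$, and assume that
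\begin{itemize}
\item[(A1)] each open clump without a frozen node of color $c$ receives $o(D)$ edges from frozen nodes of color $c$;
\item[(A2)] each unfrozen attached node is attached to an open clump;
\item[(A3)] each $v\in U$ satisfies $|F_v|\le f$ or $|\cN(v)\cap K|\le f$.
\end{itemize}
Then legal moves that newly give $c$ only to kernel nodes lead to a state $y$, with a set $I$ of nodes of color $c$ in the clumps, such that the following hold.
\begin{itemize}
\item[(i)] Every unfrozen node of color $c$ outside the clumps belongs to $U$.
\item[(ii)] $|I|=O(sfn/D)$. If no clump is rigid, then $|I\cap K|=O(fn/D)$ and no node of $I$ has a free color.
\item[(iii)] Let $A$ be a set with at most $\eta D$ nodes in each open clump, or at most $(1-\delta)D$ if $n=0$. Let $P$ be a set of at most two colors other than $c$. Then further legal moves lead from $y$ to a state in which every unfrozen clump node of color $c$ in $A$ belongs to $I$. These moves change only nodes of $K\setminus I$, and neither add nor remove a color of $P$.
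\end{itemize}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:clear}}
The \textit{weight} of a state is its number of nodes of color $c$, where those outside $K$ count twice. Among the states reachable by legal moves that newly give $c$ only to kernel nodes, let $y$ have minimum weight. Subject to this, let $y$ maximize the sum, over the clumps, of the number of colors present. In this proof nodes of color $c$ are not regarded as flexible.

\smallskip\noindent\textit{Step 1: in an open clump $X$, all but $|Y_X|+O(\eta^5D)$ nodes are flexible.}
It suffices to show that $O(\eta^5D)$ nodes of $X$ are inactive or share their color within $X$. For a rigid clump this follows from Lemma~\ref{lem:classes}. Suppose that a raw clump has more than $\eta^5D$ such nodes. If a light color other than $c$ were absent from $X$, one of them could take it, contrary to the choice of $y$. So at least $C-8\eta^5D-1$ colors are present, and the claim follows from $|X|\le C+O(d)$.

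\smallskip\noindent\textit{Step 2: nodes of color $c$ have few flexible neighbors.}
Let $w$ be an unfrozen node of color $c$ that is not in a rigid clump. By minimality, $w$ has no free color outside $F_w$. Let $T$ be the set of its flexible neighbors in clumps not containing $w$. We claim that
\begin{equation}\label{eq:few}
|T|\le(s+|F_w|)/(1-\eta).
\end{equation}
Suppose that a color $e\notin F_w\cup\{c\}$ occurs in $\cN(w)$ only on nodes $u_1,\dots,u_j\in T$, with $j\le1/\eta$. These lie in distinct clumps. For each $u_i$ in turn, choose a flexible node $u_i'\notin\cN(w)$ of its clump with which it can swap. Choose it non-adjacent to $u'_1,\dots,u'_{i-1}$ and with a color different from theirs. This is possible because at most $3D/4+O(\eta^4D)$ nodes of the clump are excluded. We can then perform all these swaps and give $e$ to $w$, which lowers the weight.

Thus each of at least $C-1-|F_w|$ colors occurs on $\cN(w)\setminus T$ or on more than $1/\eta$ nodes of $T$. So $C-1-|F_w|\le D-|T|+\eta|T|$, which is~\eqref{eq:few}.

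The node $w$ is not loose. By (A2), Step 1 and~\eqref{eq:few}, it is not attached either. This proves (i). At most $n$ nodes of $U$ have color $c$ in $y$, and by (A3) each has at most $4f$ flexible neighbors.

\smallskip\noindent\textit{Step 3: the class of color $c$ in a clump.}
We use the following operation. Let $B$ be an independent set in an open clump $X$, whose external neighbors carry the colors of at most $(1-\delta)D$ flexible nodes of $X$. This condition always holds if $|B|\le2$. Let $e$ be a light color that is being vacated in $X$. There are $\Omega(D)$ flexible nodes $u'\in X$ that have no external neighbor of color $e$ and whose color occurs on no external neighbor of $B$. For any of them we can give $y_{u'}$ to $B$ and $e$ to $u'$. We call this \textit{rehousing $B$ using $e$}.

Call an open clump $X$ \textit{occupied} if the set $W_X$ of its unfrozen nodes of color $c$ is non-empty. It then has no frozen node of color $c$. We claim that
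\begin{itemize}
\item[(a)] $|W_X|\le s+1$, and $|W_X\cap K|\le1$ if $X$ is raw;
\item[(b)] $W_X$ has at most $(1-\delta)D$ flexible external neighbors;
\item[(c)] the external neighbors of $W_X$ carry the colors of at most $(1-\delta)D$ flexible nodes of $X$.
\end{itemize}
For rigid clumps this is Lemma~\ref{lem:classes}. Let $X$ be raw and let $w\in W_X$.

First, $w$ is adjacent to every flexible $u\in X$, since otherwise rehousing $\{w,u\}$ using $y_u$ lowers the weight. Next, any two flexible nodes $u_1,u_2\in X$ are adjacent, since otherwise we can rehouse $\{u_1,u_2\}$ using $y_{u_1}$ and $\{w\}$ using $y_{u_2}$. Suppose that the maximal family of non-adjacent pairs in $X$ covered more than $\eta^4D$ nodes. Then $Y_X=\emptyset$, and by Step 1 some pair would consist of two flexible nodes, which is impossible. So $Y_X$ is the union of this family, $X\setminus Y_X$ is a clique, and $|W_X\cap K|\le1$.

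If $|W_X|\ge s+2$, every flexible node of $X$ has at most $C-3$ neighbors outside $W_X$, and so has a free color other than $c$. Choose a flexible $u\in X$ whose color occurs on no external neighbor of $w$. Moving $u$ to its free color and giving $y_u$ to $w$ lowers the weight. This proves (a).

By~\eqref{eq:few}, $W_X$ has at most $s(s+1)/(1-\eta)\le(1-\delta)D$ flexible external neighbors, which is (b). If the color of a flexible node of $X$ occurs on an external neighbor of $w$, it occurs twice in $\cN(w)$. As $w$ has no free color, there are at most $s$ such colors. This gives (c).

\smallskip\noindent\textit{Step 4: ordering the clumps.}
We build a list of occupied clumps, without changing the state. A flexible node is \textit{blocked} if it has an external neighbor of color $c$ that is not in a clump already listed. At each stage take an unlisted occupied clump with the most unblocked flexible nodes. If it has at least $\delta D/2$ of them, append it to the list and call these nodes its \textit{exits}. Otherwise stop.

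Suppose that $z$ occupied clumps remain. By Step 1 and (A1), each has at least $(1-\delta/2-o(1))D$ flexible nodes blocked by nodes of $U$ or of other remaining clumps. By Step 2 and (b),
\[
z\,(1-\delta/2-o(1))D\le z\,(1-\delta)D+4fn,
\]
so $z=O(fn/D)$. Let $I$ be the union of the sets $W_X$ over the remaining clumps. Then (ii) follows from (a) and Step 2.

\smallskip\noindent\textit{Step 5: moving the color in the listed clumps.}
Let $X_1,\dots,X_j$ be an initial segment of the list in which each $W_{X_i}$ is a single kernel node $w_i$. Let $A$ be a set that misses at least $\delta D/4$ exits of each $X_i$, and let $P$ be as in (iii). An \textit{option} for $X_i$ is an exit outside $A$ whose color is neither in $P$ nor on an external neighbor of $w_i$. Each $X_i$ has $\Omega(D)$ options.

Options $u\in X_i$ and $u'\in X_l$, with $i\ne l$, \textit{clash} if they are adjacent, or if they have the same color and $w_i,w_l$ are adjacent. Each option clashes with at most $2\eta^5D$ others. Haxell's theorem~\cite{H01} states that a graph of maximum degree $k\ge1$, partitioned into parts of size at least $2k$, has an independent set meeting every part. So we can choose options $u_i\in X_i$ of which no two clash.

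Swap the colors of $w_i$ and $u_i$, for $i=1,\dots,j$ in this order. At step $i$, all external neighbors of $u_i$ that had color $c$ in $y$ have already lost it, because $u_i$ is an exit. The earlier swaps have created no new obstacle, because there are no clashes. Each swap is therefore a legal move. The swaps preserve the weight and leave $c$ outside $A$ in $X_1,\dots,X_j$.

Now suppose that some listed clump $X$ is such that $W_X$ is not a single kernel node, and take the first one. Let $u$ be an exit of $X$. By (c), there is a node $u'\ne u$ with which $W_X$ can be rehoused using $y_u$. Perform the swaps in the earlier clumps with $A=\cN(u)\setminus X$ and $P=\{y_u,y_{u'}\}$. Then give $c$ to $u$ and rehouse $W_X$. This lowers the weight, a contradiction.

The swaps can thus be performed along the whole list, which proves (iii) when $A$ has at most $\eta D$ nodes in each open clump. If $n=0$, then $z=0$, and each $W_X$ is a kernel node and blocks at most $\eta^5D$ nodes. By averaging, the clump chosen at each stage of Step 4 had $(1-o(1))D$ exits. This proves the remaining case of (iii). \qed

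\section{Transition to the reference state}
\label{sec6}
We now steer an arbitrary state to $\sigma$. The main task is to make $U$ empty, after which Proposition~\ref{prop:clear} has no exceptions.

\begin{proposition}[Emptying $U$]\label{prop:sparse}
From every state, a sequence of moves leads to a state with a frame in which all clumps are raw, all frozen nodes are active nodes of $V_0$, and $U=\emptyset$.
\end{proposition}

We do not try to correct a prescribed node. Instead we make one color so rare on $U$ that some node which needs this color can take it.

\subsection{Proof of Proposition~\ref{prop:sparse}}
We start with no frozen nodes and keep all clumps raw. We maintain a frozen set $S\subseteq V_0$, colored as in $\sigma$, whose interior nodes all lie in $S_0$. Then (A2) holds, and (A1) follows from (R2). It suffices to show that, whenever $M:=|U|>0$, we can increase the pair $(|S\cap S_0|,|S|)$ in the lexicographic order. We shall do so by freezing a \textit{candidate}, defined as follows.
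\begin{itemize}
\item \textit{Case I: at least $D^{-0.05}M$ nodes of $S_0$ are unfrozen.} These are the candidates. In this case we may also \textit{release}, that is, unfreeze, nodes of $S\setminus S_0$.
\item \textit{Case II: otherwise.} By (R4), an interior node of $U$ has at least $\lambda$ unfrozen neighbors in $S_0$, so $U$ has $\tO(D^{-0.05})M$ interior nodes. The candidates are the other nodes of $U$.
\end{itemize}
Let $k_c$ be the number of candidates that have color $c$ in $\sigma$. Split $U$ into three parts. The part $U_1$ consists of the nodes with at least $D^{0.6}$ kernel neighbors. Of the others, those with $\rho\ge r$ form $U_2$, and those with $\rho<r$ form $U_3$.

\smallskip\noindent\textit{The exchange.}
Given a state $x$ and a color $e$, let $n_e$ be the number of nodes of $U$ with color $e$ in $x$. Let $y^e$ and $I^e$ be given by Proposition~\ref{prop:clear} applied to $x$ and $e$. Let $B^e$ be the set of nodes that, in $y^e$, are a non-unique neighbor of some node of $I^e$. By (ii) and~\eqref{eq:tight},
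\begin{equation}\label{eq:B}
|B^e|\le2s|I^e|=O(fn_e).
\end{equation}
Let $v\in V_0\setminus B^e$ be active in $y^e$, and suppose that neither $v$ nor any neighbor of $v$ in $V_0$ has color $e$ in $x$. Apply (iii) with $A=\cN(v)$ and with $y^e_v\in P$. By (i), the neighbors of $v$ with color $e$ are now exactly those in $I^e$, and $v$ is still unique for each of them. So they can all take the color of $v$, while $v$ takes $e$. We call this the \textit{exchange at $v$}.

\smallskip\noindent\textit{Step 1: the part $U_2$.}
In Case II let $h_c$ be the current number of nodes of $U_3$ with color $c$, and in Case I let $h_c=0$. In both cases $\sum_c(k_c-D^{0.01}h_c)\ge D^{-0.05}M$. By averaging, there is a set $Q$ of $\lceil D^{0.8}\rceil$ colors over which this sum is at least $D^{-0.25}M$.

Bar $Q$ at the nodes of $U_2\cup U_3$ and nothing elsewhere, so that (A3) holds with $f=D^{0.6}$. By legal moves go to a state $x$ in which the set $R$ of nodes of $U_2$ with a color in $Q$ is as small as possible. No $h_c$ with $c\in Q$ increases. No further legal moves can change the color of a node of $R$.

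For each $w\in R$, at least $r/2$ colors $e\notin Q$ are absent from $\cN(w)\cap V_0$. For each of these $w\in B^e$, since otherwise the exchange at $w$ would change its color. Summing~\eqref{eq:B} over $e$ gives $|R|\,r/2=O(D^{0.6}M)$, so $|R|=\tO(D^{-0.4})M$.

From now on let $h_c$ also count the nodes of $U_2$ with color $c$. The sum over $Q$ is still at least $D^{-0.25}M/2$. Hence there is $F\subseteq Q$ with $|F|=s$ and
\begin{equation}\label{eq:F}
\sum_{c\in F}\bigl(k_c-D^{0.01}h_c\bigr)=\Omega(D^{-0.55})M.
\end{equation}

\smallskip\noindent\textit{Step 2: the part $U_1$.}
Now set $F_v=F$ for all $v\in V_0$, so that (A3) holds with $f=s$. An \textit{improvement} is a sequence of legal moves that lowers the number of nodes of $U$ with a color in $F$. In Case I it may include the release of one node of $S\setminus S_0$, which must end with a color outside $F$. Perform improvements until none is possible, and call the resulting state $x$. At most $M$ improvements are made, so now $|U|\le2M$. No $h_c$ with $c\in F$ has increased. No further legal moves can change a node of $U$ that has a color in $F$.

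Let $w\in U_1$ have a color in $F$. At least $D^{0.6}/2$ colors $e\notin F$ are absent from $\cN(w)\setminus K$. For each of these $\cN(w)\cap I^e\subseteq K$, because $e$ was newly given only to kernel nodes. The exchange at $w$ must fail, so $w$ is a non-unique neighbor of a node of $I^e\cap K$. By (ii), there are $O(s^2n_e/D)=O(n_e)$ such neighbors. Summing over $e$ shows that only $O(D^{-0.6})M$ nodes of $U_1$ have a color in $F$.

\smallskip\noindent\textit{Step 3: the part $U_3$ in Case I.}
Keep the state $x$, and let $R$ now be the set of nodes of $U_3$ with a color in $F$. We show that $|R|=\tO(M/D)$ by counting weighted walks. A \textit{walk} starts at a node $w\in R$, has its other nodes in $V_0\setminus S_0$, and has one of two forms:
\begin{itemize}
\item $(w,v)$, with $v\in\cN(w)$ and $\rho(v)\ge2r$. It has mass $D$.
\item $(w,u,v)$, with $u\in\cN(w)$, $\rho(u)<2r$ and $v\in\cN(u)\setminus(\cN(w)\cup\{w\})$. It has mass $1$.
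\end{itemize}
Only the last node of a walk can be frozen. The walks with a given first edge have total mass at most $D$. If $u\in\cN(w)\cap V_0\setminus S_0$ is non-adjacent to $j$ other nodes of $\cN(w)\cap V_0$, the walks with first edge $wu$ have mass at least $j-2r-2pD$. As $w$ is interior, the walks from $w$ have mass at least $1.8\,dD-2rD-4pD^2\ge dD$.

A walk, or its first edge, is \textit{valid} in a state if each node after $w$ is a unique neighbor of its predecessor and has a color outside $F$. Consider any state reachable from $x$ by legal moves. In it, no node of a valid walk or valid first edge has a free color outside $F$. Otherwise it could take that color, and each earlier node could take the color just vacated by its successor, which would be an improvement. By~\eqref{eq:tight}, such a node has at most $4s$ neighbors that are non-unique or have a color in $F$. In particular it has at most $4s$ neighbors in $R$. It follows that in each of these states
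\begin{itemize}
\item[(W1)] the invalid walks have total mass $O(sD|R|)$;
\item[(W2)] the valid walks with a given second node, or a given third node, have mass $O(sD)$.
\end{itemize}

First consider the walks $(w,u,v)$ that are valid in $x$ and end in an interior node. Then $v$ is neither frozen nor loose, so $v\in U$. If $u$ were unique for $v$, we could swap the colors of $u$ and $v$ and then give $x_u$ to $w$, since $v$ is not adjacent to $w$. So $u$ is one of at most $4s$ non-unique neighbors of $v$. These walks have mass $O(s^2M)=O(DM)$.

Call a walk \textit{outgoing} if it has two nodes, or has three nodes and does not end in an interior node. Let $v$ be its last node and $v^-$ the preceding one. Then $\rho(v)-\rho(v^-)\ge r$, so the set
\[
\{v\}\cup\bigl(\cN(v)\cap V_0\bigr)\cup\bigl(\cN(v^-)\setminus V_0\bigr)
\]
has at most $D-r+1$ nodes. Hence at least $r/2$ colors $e\notin F$ are absent from this set in $x$. We say that these colors \textit{suit} the walk.

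Fix $e$, and take an outgoing walk that is suited by $e$ and valid in $y^e$. Suppose that $v\notin B^e$ and that $v^-$ has no neighbor in $I^e$. Perform the exchange at $v$, releasing $v$ if necessary, and let $P$ consist of the colors of the nodes of the walk after $w$. The old color of $v$ is then free for $v^-$, and shifting colors back along the walk gives an improvement. Therefore $v\in B^e$, or $v^-$ has a neighbor $z\in I^e$. In the latter case $z\in K$, because $z$ did not have color $e$ in $x$.

By~\eqref{eq:B} and (W2), the first alternative accounts for mass $O(sn_e\cdot sD)=O(D^2n_e)$. For the second, fix $z\in I^e\cap K$. It has no free color, so it has $O(s)$ neighbors with a color in $F$. The walks with $v^-=w\in\cN(z)$ thus have mass $O(sD^2)$. By (W2), the same bound holds for the valid walks with $v^-=u\in\cN(z)$. Since $|I^e\cap K|=O(sn_e/D)$, this alternative also accounts for mass $O(D^2n_e)$.

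Adding (W1), we see that the outgoing walks suited by $e$ have mass $O(sD|R|+D^2n_e)$. Summing over $e$ and dividing by $r/2$ bounds the mass of all outgoing walks by $\tO(sD|R|+DM)$. Altogether,
\[
dD\,|R|\le\tO\bigl(sD|R|+DM\bigr).
\]
As $s/d=\tO(D^{-1/2})$, we obtain $|R|=\tO(M/D)$.

\smallskip\noindent\textit{Step 4: freezing a candidate.}
In both cases, only $O(D^{-0.6})M$ nodes of $U$ with a color in $F$ are not counted by the numbers $h_c$. By~\eqref{eq:F}, some $c\in F$ satisfies $k_c>D^{0.01}n_c$. Apply Proposition~\ref{prop:clear} to $c$, with $f=s$. The set $I$ and the nodes of $U$ with color $c$ comprise $O(n_c)$ nodes. By (R3), each of them is adjacent to $\tO(1)$ candidates that have color $c$ in $\sigma$. So some such candidate $v$ is adjacent to none of them.

Apply (iii) with $A=\cN(v)$. Now no unfrozen neighbor of $v$ has color $c$. No frozen neighbor has it either, because $\sigma$ is a state. Lift all bars, give $c$ to $v$, and freeze $v$. This increases $(|S\cap S_0|,|S|)$. \qed

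\subsection{Proof of Theorem~\ref{thm:main}}
Start from any state and apply Proposition~\ref{prop:sparse}. From now on no color is barred and no node of $V_0$ is released. So $U$ stays empty, and Proposition~\ref{prop:clear} always gives $I=\emptyset$.

Let $W$ be a single node outside the clumps, or a reference class of a closed clump, and let $c$ be its color in $\sigma$. By Lemmas~\ref{lem:dec} and~\ref{lem:classes}, $W$ has at most $(1-\delta)D$ neighbors in any open clump. If (A1) and (A2) hold, we can apply Proposition~\ref{prop:clear} with $A$ the set of neighbors of $W$. Afterwards no neighbor of $W$ has color $c$, so we can give $c$ to $W$ and freeze it. We call this \textit{placing} $W$. We proceed in four stages.

\smallskip\noindent\textit{Stage 1.}
Place the unfrozen nodes of $V_0$ one at a time. All clumps are raw, and (A1) holds by (R2).

\smallskip\noindent\textit{Stage 2.}
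Treat the clumps one at a time. Deactivate and freeze the nodes of the current clump $X$ and the nodes attached to it, so that $X$ is closed and (A2) holds. Place the reference classes of $X$ one by one. When the class of color $c$ is placed, the frozen nodes of color $c$ are guards or nodes of $V_0$. None of them lies in a block, so (A1) holds by (R2).

Then unfreeze all nodes of $X$ except its guards, which makes $X$ rigid. Unfreeze the attached nodes and reactivate them one at a time, as follows. If such a node $v$ has a free color, it takes it. Otherwise note that all but $O(\eta^4D)$ nodes of the rigid clump $X$ are flexible. By~\eqref{eq:tight}, one of the at least $\eta D$ neighbors of $v$ in $X$ is both flexible and unique. Swap this neighbor with a flexible node of $X\setminus\cN(v)$, and give its former color to $v$.

\smallskip\noindent\textit{Stage 3.}
All clumps are now rigid. A clump without a guard of color $c$ has no major block of color $c$ in $\sigma$. By (R2), condition (A1) therefore holds from now on, whichever nodes are frozen. Place the attached nodes one at a time.

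\smallskip\noindent\textit{Stage 4.}
For each clump in turn, deactivate its nodes other than the guards, close it, and place its remaining reference classes. The clump stays closed. At the end the state is $\sigma$.

\smallskip
Apart from moves, the only operations are the deactivations at the start of the treatment of a clump in Stages 2 and 4. Each involves at most $2D$ nodes. The loss is recovered by the end of that treatment, because the reference classes form a maximum partial coloring of the clump and all deactivated attached nodes are active again. A move causes a further temporary loss of at most $2D$. Hence the number of active nodes never falls more than $4D\le5C$ below its initial value. Since $\sigma$ is dominant, $H(C)\le5C$. \qed

\section{Conclusions}
\label{sec7}
We have studied homogeneous multi-channel CSMA networks with a common conflict graph of large maximum degree $D$. The number of channels needed to exclude traps of unbounded depth on all such graphs is $D-(1+o(1))\sqrt D$. Above this threshold the exponent of the mixing time is bounded independently of the network size, even if some nodes must remain inactive. Below it the exponent can be linear in the number of nodes.

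In the networks of Theorem~\ref{thm:lower}, every node is active in every dominant state, so none starves in the sense of~\cite{Z18}. The threshold thus describes the ability of the network as a whole to change its channel assignment.

Three questions remain open. The first is the exact location of the threshold within the window of width $o(\sqrt C)$. The second is the true order of the depth in Theorem~\ref{thm:main}, which may be well below $5C$. The third concerns a fixed activation rate: the bound~\eqref{eq:mix} controls the power of $\nu$, but its prefactor may grow with the size of the network.

\begin{thebibliography}{99}
\bibitem{BE19} \'E.~Bamas and L.~Esperet. Distributed coloring of graphs with an optimal number of colors. In \textit{Proc.\ STACS}, 2019. arXiv:1809.08140.
\bibitem{BBFJ19} M.~Bonamy, N.~Bousquet, C.~Feghali, and M.~Johnson. On a conjecture of Mohar concerning Kempe equivalence of regular graphs. \textit{J.\ Combin.\ Theory Ser.\ B}, 135, 2019.
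\bibitem{DLLPT25} L.~De~Meyer, C.~Legrand-Duchesne, J.~Le\'on, T.~Planken, and Y.~Tamitegama. A recolouring version of a conjecture of Reed. arXiv:2502.10147, 2025.
\bibitem{EHK98} T.~Emden-Weinert, S.~Hougardy, and B.~Kreuter. Uniquely colourable graphs and the hardness of colouring graphs of large girth. \textit{Combin.\ Probab.\ Comput.}, 7, 1998.
\bibitem{FJP16} C.~Feghali, M.~Johnson, and D.~Paulusma. A reconfigurations analogue of Brooks' theorem and its consequences. \textit{J.\ Graph Theory}, 83, 2016.
\bibitem{G27} The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. Preprint, arXiv:2612.51126.
\bibitem{H01} P.~E.~Haxell. A note on vertex list colouring. \textit{Combin.\ Probab.\ Comput.}, 10, 2001.
\bibitem{HS88} R.~Holley and D.~Stroock. Simulated annealing via Sobolev inequalities. \textit{Comm.\ Math.\ Phys.}, 115, 1988.
\bibitem{J95} M.~Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. \textit{Random Structures Algorithms}, 7, 1995.
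\bibitem{LCCL12} K.-K.~Lam, C.-K.~Chau, M.~Chen, and S.-C.~Liew. Mixing time and temporal starvation of general CSMA networks with multiple frequency agility. In \textit{Proc.\ IEEE ISIT}, 2012.
\bibitem{LPW09} D.~A.~Levin, Y.~Peres, and E.~L.~Wilmer. \textit{Markov Chains and Mixing Times}. American Mathematical Society, 2009.
\bibitem{MR02} M.~Molloy and B.~Reed. \textit{Graph Colouring and the Probabilistic Method}. Springer, 2002.
\bibitem{MR14} M.~Molloy and B.~Reed. Colouring graphs when the number of colours is almost the maximum degree. \textit{J.\ Combin.\ Theory Ser.\ B}, 109, 2014.
\bibitem{R98} B.~Reed. $\omega$, $\Delta$, and $\chi$. \textit{J.\ Graph Theory}, 27, 1998.
\bibitem{Z18} A.~Zocca. Temporal starvation in multi-channel CSMA networks: an analytical framework. arXiv:1808.03602, 2018.
\end{thebibliography}

\end{document}
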